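# BURKHOLDER MEETS VON NEUMANN: SMOOTH GAMES ON THE CUBE HAVE RATE $T^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $\ell_\infty$ geometry of sign descent and Adam, curvature that rotates across coordinates slows smooth convex minimization from $1/T^2$ to $1/T$. We determine what it does to two-player games. For smooth convex–concave functions on a product of high-dimensional boxes, the minimax duality gap after $T$ gradient queries is $LR^2/T^{1/3}$, up to logarithms of $T$ and of the dimension. The same exponent holds for layerwise spectral norms. Thus the optimal query complexity is $\varepsilon^{-3}$, against $\varepsilon^{-1}$ both for Euclidean games and for minimization on the same box. The upper bound runs two copies of the game, tied together by a Burkholder function, and makes each copy optimal by moving the other. The lower bound is a race along a path of about $n^3$ links whose smoothness constant is only $n\,\mathrm{polylog}(n)$. It holds for oracles that return every derivative, and for randomized methods with bounded queries.

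## 1 INTRODUCTION

Grothendieck's inequality gives every $\ell_\infty$-smooth function a good diagonal preconditioner at each point, but different points may need different preconditioners. Anonymous (2027) call this *curvature rotation* and find its price in convex minimization. Without rotation, accuracy $\varepsilon$ on a box costs $\varepsilon^{-1/2}$ queries. With arbitrary rotation it costs about $\varepsilon^{-1}$, and no more, because conditional gradient needs no preconditioner.

The standard methods for games offer no such fallback. If one diagonal matrix of trace $\Lambda$ majorizes all Hessians of a convex–concave function on both sides, extragradient in that metric has error $O(\Lambda R^2/T)$ (Nemirovski, 2004). Under rotation, $\Lambda$ can be of order $dL$, and the guarantee is empty until $T$ exceeds the dimension. What does rotation cost when there are two players?

**The exponent triples.** Theorem 2.1 supplies the last entry of the following table of optimal query complexities in high dimension, with logarithms omitted.

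| | Euclidean ball | box or spectral ball |
|---|---|---|
| smooth convex minimization | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| smooth convex–concave games | $\varepsilon^{-1}$ | $\boldsymbol{\varepsilon^{-3}}$ |

No power of the dimension is needed to solve a smooth game on the cube. On the other hand, no first-order method recovers the Euclidean rate, however it adapts its metric.

**Two copies.** Gradient steps in a game can cycle, because each player undoes the other's gain. We give each player two copies of its variable and define one potential for all four. If a copy of the minimizer's variable minimizes this potential, then any move of that copy can only raise it. We spend this free move on making the *other* copy a minimizer. The maximizer's steps raise the potential too, so the whole method is an ascent. A Burkholder function keeps the minimizer's copies close.

**Three factors.** In the hard game, both players push flow along a path, and the flow that travels farther wins. The path has $n$ groups of $n$ stages of about $n$ links. The curvature of a stage is diluted once later stages become active. All stages therefore share one smoothness budget of order $n$, up to logarithms, while each query uncovers only $O(\log n)$ links.

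**Related work.** The Euclidean rate for games is due to Nemirovski (2004), with matching lower bounds in Ouyang & Xu (2021). On the box, the published bounds we know for general smooth games are $O(dLR^2/T)$ from extragradient, cutting-plane bounds that need at least $d$ queries, and the lower bound of order $LR^2/T$, up to a logarithm, inherited from minimization (Guzmán & Nemirovski, 2015). Area convexity gives nearly dimension-free $1/T$ rates for *bilinear* box–simplex games (Sherman, 2017; Jambulapati & Tian, 2023). Theorem 2.1 rules out such a rate for general smooth games on boxes. Matrix–vector complexity on simplices and Euclidean balls is studied by Kornowski & Shamir (2024) and Karmarkar et al. (2026). The conditional-gradient rates of Gidel et al. (2017) need strong convexity assumptions.

Several ingredients are borrowed. Zigzag-concave functions are Burkholder's (1981), and Foster et al. (2017) introduced them to online learning. Our outer loop is the contracting-point method of Doikov & Nesterov (2023). The hard instance builds on the classical game of naming the larger number, the staircase of Guzmán & Nemirovski (2015), and the hidden directions of Nemirovski & Yudin (1983). Letting some coordinates dilute the curvature of others comes from the saturated construction of Anonymous (2027, Theorem 4.1). What we add is the two-copy ascent and the three-level construction that matches it.

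## 2 THE CUBE-ROOT LAW

**The model.** Let $V$ be a finite-dimensional normed space, and give $V\times V$ the norm $\max\{\|x\|,\|y\|\}$. Let $\mathcal G_L$ consist of the $C^1$ functions $\phi:V\times V\to\mathbb R$ that are convex in $x$ and concave in $y$, and whose gradient is $L$-Lipschitz from this norm to its dual. A method makes $T$ queries to $(\phi,\nabla\phi)$, anywhere in $V\times V$. It then outputs $\hat x,\hat y$ of norm at most $R$, with error

$$\operatorname{gap}(\hat x,\hat y)=\max_{\|y\|\le R}\phi(\hat x,y)-\min_{\|x\|\le R}\phi(x,\hat y).$$

$\operatorname{Risk}_V(T)$ is the infimum over deterministic methods of the worst gap on $\mathcal G_L$. The letters $c,C$ denote positive absolute constants.

**Theorem 2.1 (smooth games on the cube).** Let $V=\ell_\infty^d$ and $T,d\ge2$. Then

$$\operatorname{Risk}_V(T)\le C(\ln d)^{5/3}\,\frac{LR^2}{T^{1/3}}.\tag{1}$$

If $d\ge CT^2\ln T$, then

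$$\operatorname{Risk}_V(T)\ge \frac{c}{(\ln T)^{13/3}}\,\frac{LR^2}{T^{1/3}},\tag{2}$$

even if the oracle returns the whole germ of $\phi$. If $d\ge CT^8$, the bound (2) also holds for the expected gap of randomized methods whose queries have norm at most $TR$.

**Corollary 2.2 (spectral geometry).** Let $V=\bigoplus_j\mathbb R^{m_j\times n_j}$ have dimension $d\ge2$ and norm $\max_j\|x_j\|_{\rm op}$. Then (1) holds with $(\ln d)^3$ in place of $(\ln d)^{5/3}$. The bound (2) holds whenever $\sum_j\min\{m_j,n_j\}\ge CT^2\ln T$.

Section 3 proves the upper bounds and Section 4 the lower bounds.

## 3 TWO COPIES TURN A GAME INTO AN ASCENT

Let $B$ be the unit ball of $V$. The method uses two auxiliary functions.

**Definition 3.1.** The space $V$ *has constants* $\beta,\omega\ge1$ if there are a continuous $U:B\times V\to\mathbb R$ and a convex $C^1$ function $\Omega:V\to\mathbb R$ such that:

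- **(U1)** the maps $h\mapsto U(u+h,w+h)$ and $h\mapsto U(u+h,w-h)$ are concave;
- **(U2)** $U(u,w)\ge\|w\|^2/\beta^2$ and $U(0,0)\le2$;
- **(U3)** $U(u,w)\le4U(u',w')$ whenever $\|w-w'\|\le2$;
- **(Ω)** $\Omega(0)=0$, $\Omega(y)\ge\|y\|^2$, and $\Omega(y+h)\le\Omega(y)+\langle\nabla\Omega(y),h\rangle+\frac\omega2\|h\|^2$.

On the cube we take

$$U(u,w)=\frac1d\sum_{i=1}^d(2-u_i^2)\cosh(w_i/4),\qquad \Omega(y)=\|y\|_p^2,\qquad p=\max\{2,\ln d\}.\tag{3}$$

This gives $\beta,\omega=O(\ln d)$. Spectral geometry has $\beta=O(\ln^2d)$ and $\omega=O(\ln d)$. Both statements are proved in Appendix B.

**Theorem 3.2 (the two-copy method).** If $V$ has constants $\beta,\omega$, then for $0<\varepsilon\le1$ a deterministic method reaches gap $\varepsilon LR^2$ with $C\omega\beta^4\varepsilon^{-3}$ gradient queries.

Rescale so that $L=R=1$. Fix $x_0\in B$ and $\gamma\in(0,1]$, and consider the local game

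$$\psi(s,y)=\phi\big((1-\gamma)x_0+\gamma s,\;y\big).$$

Put $P(s)=\max_{y\in B}\psi(s,y)$ and $D(y)=\min_{s\in B}\psi(s,y)$. Its value is $v=\min_BP=\max_BD$. Let $\lambda=\gamma^2\beta^2$.

**Proposition 3.3 (the local game).** With $C(1+\omega/\lambda)$ gradient queries one can find $u\in B$ with $P(u)\le v+1800\lambda$.

**Proof.** A *state* is a tuple $(u,w,y^+,y^-)\in B\times V\times B\times B$. Its two copies are $(s^\pm,y^\pm)$, where $s^\pm=u\pm w$. Put $\bar y=(y^++y^-)/2$ and

$$W=\tfrac12\psi(s^+,y^+)+\tfrac12\psi(s^-,y^-)-\lambda U(u,w)-\Omega(y^+-y^-).\tag{4}$$

For $\sigma\in\{+,-\}$, a *$\sigma$-move* replaces $(u,w)$ by $(u+h,w+\sigma h)$, where $u+h\in B$. It changes $s^\sigma$ by $2h$ and fixes $s^{-\sigma}$. A state is *$\sigma$-balanced* if no $\sigma$-move decreases $W$. This property does not depend on $y^{-\sigma}$.

*Step 1: one query balances a copy by moving the other.* Fix $(s^\sigma,y^\sigma)$ and query $G=\nabla_s\psi(s^\sigma,y^\sigma)$. The states reachable by a $(-\sigma)$-move are parametrized by $u\in B$, with $w=\sigma(s^\sigma-u)$. Define

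$$M(u)=\operatorname*{arg\,min}_{u'\in B}\Big\{\langle G,u'\rangle-\lambda U\big(u',\sigma(s^\sigma+u'-2u)\big)\Big\}.$$

The objective is jointly continuous, and convex in $u'$ by (U1). Kakutani's theorem gives a point $u\in M(u)$, and finding it needs no further query. By convexity,

$$\tfrac12\psi(s^\sigma+2h,y^\sigma)\ge\tfrac12\psi(s^\sigma,y^\sigma)+\langle G,h\rangle .$$

Hence the state with this $u$ is $\sigma$-balanced. For the function (3), the fixed point splits into $d$ scalar root-finding problems.

*Step 2: a balanced state certifies the maximizer.* Let the state be $\sigma$-balanced and let $s\in B$. Apply the $\sigma$-move $h=s-u$, and put $w'=w+\sigma h$. The two copies become symmetric about $(s,\bar y)$, so their first-order terms cancel. Smoothness gives

$$W\le\psi(s,\bar y)+\tfrac12\gamma^2\|w'\|^2+\tfrac18\|y^+-y^-\|^2-\lambda U(s,w')-\Omega(y^+-y^-).$$

By (U2) and (Ω), the right side is at most $\psi(s,\bar y)-\frac\lambda2U(s,w')$. Apply (U3) and minimize over $s$:

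$$W+\tfrac\lambda8U(u,w)\le D(\bar y)\le v.\tag{5}$$

*Step 3: one phase.* The input is a point $y_0\in B$ and a number $\Delta\ge\max\{v-D(y_0),224\lambda\}$. Start at $(0,0,y_0,y_0)$ and make the state $+$-balanced by Step 1. Now $\|w\|\le1$, so $U(u,w)\le8$. Convexity in $s$ gives

$$W\ge\psi(u,y_0)-8\lambda\ge v-\Delta-8\lambda.\tag{6}$$

Put $\eta=\min\{1,\Delta/(64\omega)\}$. From a $\sigma$-balanced state, perform the following round with $\tau=-\sigma$.

1. Compute $e_\tau=\max_{y\in B}\langle\nabla_{y^\tau}W,\,y-y^\tau\rangle$. If $e_\tau>\Delta/8$, move $y^\tau$ a fraction $\eta$ of the way to a maximizer, and call the round *productive*.
2. Stop if this round and the preceding one were both unproductive.
3. Otherwise make the state $\tau$-balanced by a $\sigma$-move.

The state is still $\sigma$-balanced after item 1, so item 3 cannot decrease $W$. A productive round increases $W$ by at least

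$$\eta\Delta/8-4\omega\eta^2\ge\eta\Delta/16.$$

By (5) and (6) there are at most $17/\eta$ productive rounds. The phase therefore stops after $C(1+\omega/\Delta)$ queries.

*Step 4: a stopped state certifies the minimizer.* The number $e_\sigma$ depends only on $(s^\sigma,y^+,y^-)$, and these have not changed since it was computed. So at the stop both $e_+$ and $e_-$ are at most $\Delta/8$. Since $W$ is jointly concave in $(y^+,y^-)$, every $y\in B$ satisfies

$$\psi(u,y)-\lambda U(u,w)\le W(u,w,y,y)\le W+\Delta/4 .$$

Thus $\lambda U(u,w)\ge P(u)-W-\Delta/4$. Insert this in (5) and use (6), which still holds because $W$ never decreased:

$$[v-D(\bar y)]+\tfrac18[P(u)-v]\le\tfrac78\Delta+7\lambda+\tfrac1{32}\Delta\le\tfrac{15}{16}\Delta.\tag{7}$$

Both brackets are nonnegative.

*Step 5: restarts.* Let $y_0$ maximize $\langle\nabla_y\phi(0,0),\cdot\rangle$ over $B$. For $x,y\in B$,

$$\phi(x,y)-\phi(x,y_0)\le\langle\nabla_y\phi(x,y_0)-\nabla_y\phi(0,0),\,y-y_0\rangle\le2.\tag{8}$$

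So the first phase may use $\Delta=\max\{2,224\lambda\}$. By (7), we may restart with $(\bar y,15\Delta/16)$ as long as $15\Delta/16\ge224\lambda$. The last phase has $\Delta<239\lambda$, so (7) gives $P(u)-v\le1800\lambda$. Since $\Delta$ decreases geometrically, the total cost is $C(1+\omega/\lambda)$. ∎

**Proof of Theorem 3.2.** Let $\Phi(x)=\max_{y\in B}\phi(x,y)$ and $\Phi^*=\min_B\Phi$. Starting from $x_0=0$, apply Proposition 3.3 at $x_k$ with $\gamma_k=2/(k+2)$, and set $x_{k+1}=(1-\gamma_k)x_k+\gamma_ku$. Convexity of $\Phi$ gives

$$\Phi(x_{k+1})-\Phi^*\le(1-\gamma_k)(\Phi(x_k)-\Phi^*)+1800\beta^2\gamma_k^2 .$$

By induction, $\Phi(x_K)-\Phi^*\le7200\beta^2/(K+2)$ for $K\ge1$. The cost is $C(K+\omega K^3/\beta^2)$. Take $K=\lceil14400\beta^2/\varepsilon\rceil$, and repeat with the players exchanged. ∎

The upper bounds of Section 2 follow. When $T<C\omega\beta^4$ they hold because, by (8) and its mirror image, one query already gives gap $4LR^2$.

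## 4 A RACE OF LENGTH $n^3$ WITH SMOOTHNESS $n$

**The path.** There are $n^2$ *stages* $b$, arranged in $n$ consecutive *groups* $s$ of $n$ stages each. Stage $b$ has links $(b,0),\dots,(b,n)$. We also number the links lexicographically from $1$ to $N=n^2(n+1)$. Let $e(s)$ be the last link before group $s$, with $e(1)=0$. Set

$$a=\tfrac1{100},\quad\kappa=\tfrac1{100N},\quad\delta=\tfrac\kappa{100},\quad\iota=\tfrac\delta N,\quad\ell=\ln\tfrac{10}\iota,\quad m=\lceil\ln N\rceil+3 .$$

Take $n$ large enough that $8n\ell\le N$ and $2m\le n$. For a nonnegative vector $g$, write $|g|=\sum_i(g_i+\iota)$.

**Internal strategies.** A strategy $\pi=(r,g,h,w,z)$ has three parts:

- a *flow* $1=r_0\ge r_1\ge\dots\ge r_N\ge0$;
- *link tolls* $g_{bk}\ge0$ and *gate tolls* $h_{bk}\ge0$, for $1\le k\le n$;
- *reserves* $w_b$ for the stages and $z_s$ for the groups.

Write $G=(g,h)$, let $G_s$ collect the tolls of group $s$, and put $\hat w_b=|h_b|$ and $z_{n+1}=0$. The compact convex strategy set $\Pi$ is cut out by

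$$|g_b|\le w_b\le10,\qquad10\ge z_1\ge\dots\ge z_n,\qquad z_s\ge3r_{e(s)}+3\delta,\qquad z_s\ge\sum_{s'\ge s}|G_{s'}|.\tag{9}$$

**The cost of a strategy.** Let $\chi(t)=(t+\iota)\ln(1+t/\iota)-t$ and

$$F(g,w,q)=w^2+q^2+\frac{\sqrt{w^2+q^2}-w}{4\ell^2}\sum_i\chi(g_i).$$

Let $q_b(w)=(\frac1n\sum_lw_l^2)^{1/2}$, summed over the stages $l>b$ in the group of $b$. Define

$$\begin{aligned}\Psi(\pi)=\kappa\sum_{i=1}^Nr_i+a\Big\{&\|g\|_2^2+\frac1n\sum_sF(G_s,z_s,z_{s+1})\\&+\sum_b\Big[F(g_b,w_b,q_b(w))+F(h_b,\hat w_b,q_b(\hat w))+\tfrac1nF(h_b,\hat w_b,\hat w_b)\Big]\Big\}.\end{aligned}$$

**The game.** A vector $x\in\mathbb R^{2n^3}$ has two coordinates $x_{bk},\tilde x_{bk}$ at each *position* $(b,k)$, $1\le k\le n$. They act as permits: flow beyond a permit pays the opponent's toll. With $c_k=2-k/n$, put

$$\Gamma_x(\pi,\pi')=\sum_{i=1}^Nr'_{i-1}r_i+\sum_{b,k}g_{bk}(r'_{bk}-\delta-x_{bk})+\sum_{b,k}h_{bk}\big(c_kr'_{b0}-\tfrac18w'_b-\delta-\tilde x_{bk}\big)-\Psi(\pi),$$

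$$\varphi(x,y)=\min_{\pi'\in\Pi}\max_{\pi\in\Pi}\big[\Gamma_x(\pi,\pi')-\Gamma_y(\pi',\pi)\big].\tag{10}$$

The gradient of $\varphi$ will be the vector of equilibrium tolls, so smoothness amounts to strong convexity of $\Psi$ in $\ell_1$. Each stage has enough of it alone. The terms $F$ add entropy to a stage when later reserves are large, which lets all stages share the budget.

Convexity then requires a charge on reserves. That charge would deter tolls in the current stage, unless its reserve has already been paid for. Within a group, the gate forces this payment until the gate's $n$ permits have been found. Between groups, (9) forces it unconditionally, at a cost of order $1/n$ per group.

**Proposition 4.1 (smoothness).** The function $\varphi$ is convex–concave, and $\varphi(y,x)=-\varphi(x,y)$. Every saddle point of (10) satisfies $\nabla\varphi=(-G,G')$. This gradient is $Cn\ell^4$-Lipschitz from $\ell_\infty$ to $\ell_1$.

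**Proposition 4.2 (slow discovery).** Let $0\le j<n-m$. Suppose all coordinates of $x$ and $y$ at positions after $(b,j)$ have absolute value at most $\iota$. Then $\nabla\varphi(x,y)$ vanishes at all positions after $(b,j+m)$. The earlier coordinates may be arbitrary real numbers.

These are proved in Appendices C and D.

**Lemma 4.3 (the last link matters).** If $|x_{n^2,n}|\le\iota$, then $\varphi(x,2\cdot\mathbf 1)\ge1/5$.

**Proof.** Let $\pi$ have $r\equiv1$, toll $g=1$ on the last link, no other tolls, $w_b=|g_b|$ and $z\equiv4$. Lemma C.1 gives $0\le F\le2(w^2+q^2)$, so

$$\Psi(\pi)\le\kappa N+a(1+64+8+1)=\tfrac34.$$

For every $\pi'$ we have $\Gamma_{2\cdot\mathbf1}(\pi',\pi)\le\sum_{i=1}^Nr'_i$, because no permit is exceeded. Also

$$\Gamma_x(\pi,\pi')\ge\sum_{i=0}^{N-1}r'_i+r'_N-2\delta-\tfrac34.$$

The difference is at least $\frac14-2\delta$. ∎

**Proof of the lower bounds in Section 2.** Choose the least admissible $n$ with $(n^2-1)\lfloor(n-1)/m\rfloor\ge T$. Then $n\le C(T\ln T)^{1/3}$.

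*Step 1: hide the coordinates.* Let $\phi(x,y)=\varphi(Ax,A'y)$. Each matrix has $2n^3$ rows of $\ell_1$-norm one, supported on fixed disjoint sets of $T+2$ coordinates. This needs $CT^2\ln T$ dimensions. Such matrices are $\ell_\infty$-contractions and map the box of radius $2$ onto the box of radius $2$. So $\phi$ inherits the smoothness of $\varphi$.

*Step 2: the resisting oracle.* The adversary fixes rows in the order of their positions. It makes each row orthogonal to all queries received so far, which its $T+2$ coordinates allow. It keeps a front $(b,j)$, initially $(1,0)$, up to which the rows are fixed.

On receiving a query, it fixes the rows up to $(b,j+m)$. Under the final matrices, this query has zero coordinates after $(b,j)$. By Proposition 4.2, near such a point $\varphi$ does not depend on the coordinates after $(b,j+m)$. So the germ of the final $\phi$ is already determined, and the adversary returns it.

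The front then advances by $m$. When it reaches $j\ge n-m$, the adversary fixes the remaining rows of the stage and moves the front to $(b+1,0)$.

*Step 3: the error.* After $T$ queries the last stage is still unfixed. Choose its rows orthogonal to the output as well. Lemma 4.3 gives $\max_y\phi(\hat x,y)\ge1/5$, while

$$\min_x\phi(x,\hat y)\le\varphi(A'\hat y,A'\hat y)=0.$$

Rescaling to the given $L$ and $R$ yields gap at least $cLR^2/(n\ell^4)$, which is (2).

*Step 4: randomized methods.* Give each row $K$ independent uniform entries $\pm1/K$. Run the method against the simulated oracle that sets the coordinates after $(b,j+m)$ to zero. Each query, and the output, is then independent of the rows beyond the current front.

By Hoeffding's inequality, each corresponding inner product exceeds $\iota$ in absolute value with probability at most $2\exp(-K\iota^2/(8T^2))$. For $K=\lceil CT^2\iota^{-2}\ln T\rceil$, with probability at least $1/2$ none does. On this event the simulated answers are the true ones, by Proposition 4.2, and Step 3 applies. The dimension is $2n^3K\le CT^8$.

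*Step 5: spectral geometry.* The map to the diagonal entries of all blocks is a contraction from $V$ to $\ell_\infty$ and sends the ball onto the box. Compose $\phi$ with this map in each variable. Smoothness and gaps are preserved, and each query to the composition is answered by one query to $\phi$. ∎

## 5 DISCUSSION

The two proofs divide $\varepsilon^{-3}$ in the same way. The method solves about $\varepsilon^{-1}$ local games, each to accuracy about $\varepsilon^2$ and at a cost of about $\varepsilon^{-2}$ queries. The hard instance has about $\varepsilon^{-1}$ groups, each taking about $\varepsilon^{-2}$ queries to cross. The method never learns a preconditioner, so it plays for games the role that conditional gradient plays for minimization.

**Open problems.** (i) The logarithms in (1) and (2) do not match, and the lower bound needs dimension about $T^2$. (ii) Theorem 2.1 allows arbitrary rotation; the exact risk for games of rotation at most $k$ is not determined here. (iii) In spectral geometry our Burkholder function is not explicit, so the upper bound there counts queries and not running time.

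## REFERENCES

Anonymous. Grothendieck meets Adam: One probe, three budgets in adaptive optimization. ICLR submission, 2027.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

D. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability*, 9, 1981.

N. Doikov and Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Mathematical Programming*, 198, 2023.

D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

G. Gidel, T. Jebara, and S. Lacoste-Julien. Frank–Wolfe algorithms for saddle point problems. *AISTATS*, 2017.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

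T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach Spaces, Volume I*. Springer, 2016.

A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

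N. Randrianantoanina. Non-commutative martingale transforms. *Journal of Functional Analysis*, 194, 2002.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

**Roadmap.** Appendix A states the external inequalities. Appendix B constructs the functions of Definition 3.1. Appendices C and D prove Propositions 4.1 and 4.2.

## A AUXILIARY RESULTS

**Theorem A.1 (Ball et al., 1994).** For $p\ge2$, the square $\Omega$ of the $\ell_p$ norm or the Schatten $p$-norm is $C^1$ and satisfies

$$\Omega(y+h)\le\Omega(y)+\langle\nabla\Omega(y),h\rangle+(p-1)\Omega(h).$$

**Theorem A.2 (martingale transforms).** For $d\ge2$ there is $\beta_0\le C\ln^2d$ with the following property. For every finite martingale $u+\sum_k\xi_k$ of $d\times d$ matrices and all fixed signs $\epsilon_k$,

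$$\mathbb E\Big\|\epsilon_0u+\sum_k\epsilon_k\xi_k\Big\|_{\rm op}^2\le\beta_0^2\,\mathbb E\Big\|u+\sum_k\xi_k\Big\|_{\rm op}^2 .$$

This follows from Randrianantoanina (2002) by extrapolation (Hytönen et al., 2016), and is recorded by Foster et al. (2017). It is used only for Corollary 2.2.

## B THE AUXILIARY FUNCTIONS

For $p=\max\{2,\ln d\}$, the $\ell_p$ or Schatten $p$-norm lies between $\|\cdot\|$ and $e\|\cdot\|$. So Theorem A.1 gives (Ω) with $\omega=2e^2p$ in both geometries.

**The cube.** For $|u|\le1$, the second derivative of $(2-u^2)\cosh(w/4)$ along $(1,\pm1)$ is

$$\Big(-2+\frac{2-u^2}{16}\Big)\cosh\frac w4\mp u\sinh\frac w4<0.$$

This proves (U1) for (3). Property (U3) holds because $2e^{1/2}<4$.

For (U2), note that $U(0,0)=2$, and put $\beta=8\ln(2d)$ and $t=\|w\|_\infty/\beta$. Then

$$U(u,w)\ge\max\{1,(2d)^{2t-1}\}\ge t^2.$$

**Spectral geometry.** View $V$ as a space of block-diagonal matrices, and put $\beta=\max\{4,\sqrt2\beta_0\}$. Following Burkholder, define

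$$U_0(u,w)=\sup\mathbb E\Big[\big\|w+\textstyle\sum_k\epsilon_k\xi_k\big\|^2-\beta^2\big\|u+\sum_k\xi_k\big\|^2\Big].$$

The supremum is over fixed signs and finite, finitely supported $V$-valued martingale difference sequences.

Averaging Theorem A.2 over $\epsilon_0$ gives $\mathbb E\|\sum\epsilon_k\xi_k\|^2\le\beta_0^2\,\mathbb E\|u+\sum\xi_k\|^2$. Therefore

$$\|w\|^2-\beta^2\|u\|^2\le U_0(u,w)\le2\|w\|^2.$$

To prove (U1), let $h=th_1+(1-t)h_2$. Take a first difference equal to $h_1-h$ with probability $t$ and to $h_2-h$ otherwise, with the required sign. Then run near-optimal sequences for the two endpoints one after the other, each set to zero on the other endpoint's event. This gives the concavity inequality.

So $U_0$ is finite and separately concave in $u+w$ and $u-w$, hence continuous (Rockafellar, 1970, Theorem 10.7). On $B\times V$, the function $U=2+U_0/\beta^2$ satisfies

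$$1+\|w\|^2/\beta^2\le U(u,w)\le2+2\|w\|^2/\beta^2.$$

This gives (U2), and also (U3) because $\beta\ge4$. ∎

## C SMOOTHNESS OF THE HARD GAME

**Lemma C.1.** Let $g\ge0$, $|g|\le w\le10$ and $q>0$, and put $\rho=\sqrt{w^2+q^2}-w$.

(a) $0\le F\le2(w^2+q^2)$, $\;0\le\partial_{g_i}F\le q/\ell$, $\;w\le\partial_wF\le2w$, and $0\le\partial_qF\le3q$.

(b) The second derivative of $F$ along $(\dot g,\dot w,\dot q)$ is at least $\rho\|\dot g\|_1^2/(8\ell^2|g|)$.

**Proof.** Put $\tau=\sqrt{w^2+q^2}$. We have

$$0\le\chi'(g_i)\le\ell,\qquad0\le\sum_i\chi(g_i)\le\ell w,\qquad\rho\le q,\qquad\dot\rho=\frac{q\dot q-\rho\dot w}\tau .$$

These give (a).

For (b), the inequality $q^2\le2\rho\tau$ gives $w\dot\rho^2/\rho\le4\dot q^2+2\dot w^2$. The function $\rho$ is convex, and $\sum_i\chi''(g_i)\dot g_i^2\ge\|\dot g\|_1^2/|g|$ by Cauchy–Schwarz. So the second derivative of $\rho\sum_i\chi(g_i)$ is at least

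$$\frac{\rho\|\dot g\|_1^2}{|g|}-2\ell|\dot\rho|\,\|\dot g\|_1\ \ge\ \frac{\rho\|\dot g\|_1^2}{2|g|}-2\ell^2(4\dot q^2+2\dot w^2).$$

Divide by $4\ell^2$ and add $2\dot w^2+2\dot q^2$. ∎

Some terms of $\Psi$ have $q\equiv0$, and these equal $w^2$. In the others, $q$ is a positive convex function of $\pi$. By Lemma C.1, every term of $\Psi$ is therefore smooth, convex and nondecreasing in each variable on $\Pi$. Since $\partial_qF\ge0$, the bound (b) survives substitution of a convex $q$.

**Proof of Proposition 4.1.** Fix a point of $\Pi$. Say that some terms in the braces of $\Psi$ give a set of tolls *resistance* $\mathcal R$ if their second derivative is at least $\|\dot G_{\rm set}\|_1^2/\mathcal R$. By Cauchy–Schwarz, resistances of disjoint sets add when they come from distinct terms. We repeatedly use $1-t\le\ln(1/t)$.

*Step 1: one stage.* The term $\|g_b\|_2^2$ gives $g_b$ resistance $n$. The term $\frac1nF(h_b,\hat w_b,\hat w_b)$ gives $h_b$ resistance $20n\ell^2$.

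*Step 2: one group.* Put $S_b=\sum_{l\ge b}w_l^2$, summing within the group. These numbers lie between $(n\iota)^2$ and $100n$. Hence all but $C\ell$ stages satisfy $S_{b+1}\ge S_b/2$.

For such a stage, $F(g_b,w_b,q_b(w))$ gives resistance at most

$$\frac{8\ell^2w_b}{\rho}\le16\ell^2\Big(1+\frac{w_b^2}{q_b(w)^2}\Big)\le16\ell^2\Big(1+2n\ln\frac{S_b}{S_{b+1}}\Big).$$

These sum to at most $Cn\ell^3$. Use Step 1 for the exceptional stages, and argue identically for $h$. Each group has resistance at most $Cn\ell^3$.

*Step 3: all groups.* The numbers $z_s$ are nonincreasing and lie in $[3\delta,10]$. Hence all but $C\ell$ groups satisfy $z_{s+1}\ge z_s/2$. For such a group $\rho\ge z_s/9$, so by (9) the term $\frac1nF(G_s,z_s,z_{s+1})$ gives resistance at most

$$72n\ell^2\,\frac{|G_s|}{\sum_{s'\ge s}|G_{s'}|}.$$

These sum to at most $Cn\ell^3$. Using Step 2 for the exceptional groups, we obtain

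$$\nabla^2\Psi[\dot\pi,\dot\pi]\ge\|\dot G\|_1^2/L_0\quad\text{on }\Pi,\qquad L_0=Cn\ell^4.\tag{11}$$

*Step 4: the value function.* The payoff in (10) is a bi-affine function of $(\pi,\pi')$ plus

$$-\langle G,x\rangle+\langle G',y\rangle-\Psi(\pi)+\Psi(\pi').$$

So a saddle point exists and the minimum and maximum commute. This gives convexity in $x$, concavity in $y$, and antisymmetry. At any saddle point, $-G$ is a subgradient in $x$ and $G'$ is a supergradient in $y$.

Add the first-order optimality conditions of saddle points for two inputs. The bilinear terms cancel. Writing $\Delta$ for differences, (11) gives

$$\|\Delta G\|_1^2+\|\Delta G'\|_1^2\le L_0\big(\|\Delta G\|_1\|\Delta x\|_\infty+\|\Delta G'\|_1\|\Delta y\|_\infty\big).$$

Thus the tolls are unique and $2L_0$-Lipschitz. A continuous selection of subgradients is the gradient, so $\nabla\varphi=(-G,G')$. ∎

## D SLOW DISCOVERY

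**Proof of Proposition 4.2.** Let stage $b$ lie in group $s$. The *truncation* of a strategy makes the following changes:

- the flow is set to zero from link $(b,n)$ on;
- all tolls after stage $b$ are set to zero;
- $w_l=n\iota$ for $l>b$, and $z_{s'}=3\delta$ for $s<s'\le n$.

Truncation stays in $\Pi$ and increases no variable. Let $(\pi',\pi)$ be a saddle point of (10) restricted to truncated strategies. We show that it has the required support, and then that it is a saddle point of the full game. Every statement below also holds with the players exchanged.

For truncated strategies, $q_b(w),q_b(\hat w)\le n\iota$ and $z_{s+1}\le3\delta$. Also $\partial q_l(w)/\partial w_b=w_b/(nq_l(w))$ for the fewer than $n$ earlier stages $l$ in the group. Lemma C.1(a) gives

$$\begin{gathered}\partial_{w_b}\Psi\le5aw_b,\qquad 2ag_{bk}\le\partial_{g_{bk}}\Psi\le a(2g_{bk}+\delta),\\ a\hat w_b\le\partial_{h_{bk}}\Psi\le a(6\hat w_b+\delta),\qquad \partial_{h_{bk}}\Psi-\partial_{h_{bk'}}\Psi\le\frac{a(\hat w_b+4\delta)}{n\ell}.\end{gathered}\tag{12}$$

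*Step 1: flow pays no more than it wins.* Let $p'_i$ be the toll charged on $r_i$. It is $g'_{lk}$ at link $(l,k)$ with $k\ge1$, and $\sum_kc_kh'_{lk}$ at link $(l,0)$. With $r'_{N+1}=0$, the derivative of the payoff in $r_i$ is $r'_{i-1}-r'_{i+1}-p'_i-\kappa$.

Let $i^*$ be the last index with $r_{i^*}>0$. For $1\le i\le i^*$, lowering $r_i,\dots,r_{i^*}$ by a common small amount is feasible. Hence

$$\kappa+\sum_{t=i}^{i^*}p'_t\le2r'_{i-1}.\tag{13}$$

If $k>j$ and $r_{bk}=0$, the toll $g'_{bk}$ has negative marginal payoff. Therefore

$$k>j,\ \ r_{bk}=0\quad\Longrightarrow\quad g'_{bk}=0.\tag{14}$$

Steps 2–4 show that both flows vanish at $(b,j+m)$. If either flow vanishes at $(b,j+1)$, this follows at once from (13). So assume that both are positive there.

*Step 2: the group reserves are slack.* By (14) and truncation, no toll is charged after $i^*$. Since $c_k\ge1$, (13) shows that for $s'\le s$ the tolls of $\pi'$ from group $s'$ on sum to at most $2r'_{e(s')}$. The added terms $\iota$ in the quantities $|G'_t|$ total less than $2\delta$. Thus the last constraint in (9) is strict for all $s'\le s$, and for both players.

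Applying (13) at link $(b,1)$, with the players exchanged, also gives

$$|g_b|\le2r_{b0}-\kappa+n\iota.\tag{15}$$

*Step 3: the stage reserve is slack.* We claim $w_b>|g_b|$. If $w_b=10$, this follows from (15). Otherwise raising $w_b$ is feasible, so $\frac18\sum_kh'_{bk}\le5aw_b$. That is,

$$\hat w'_b\le0.4\,w_b+n\iota.$$

By Step 2, the opponent can raise $h'_{bn}$. Since $c_n=1$ and $|\tilde y_{bn}|\le\iota$, (12) gives

$$r_{b0}-\tfrac18w_b-\delta-\iota\le a(6\hat w'_b+\delta).$$

Together these imply $w_b\ge4r_{b0}-8\delta$. This exceeds the right side of (15), because $\kappa=100\delta$.

*Step 4: the flows die out.* Let $k>j$ and suppose $r'_{bk}>0$. By Steps 2 and 3, raising $g_{bk}$ is feasible, so

$$r'_{bk}-\delta-\iota\le a(2g_{bk}+\delta).$$

By (13) with the players exchanged, $g_{bk}\le2r_{b,k-1}-\kappa$. Since $a\kappa=\delta$, we get $r'_{bk}\le r_{b,k-1}/25$.

The same holds for the other flow, so both are at most $25^{-(m-1)}<\kappa/2$ at $(b,j+m-1)$. By (13), both vanish at $(b,j+m)$. By (14), so do all link tolls from there on.

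*Step 5: the gate reveals one coordinate.* This step does not use the assumption made after Step 1. Suppose $h_{bk}>0$ for some $k\ge j+2$. Lowering it is feasible, so (12) gives

$$2r'_{b0}\ge a\hat w_b+\delta/2>0.$$

Moving toll from $h_{bk}$ to $h_{b,j+1}$ is also feasible. Since $c_{j+1}-c_k\ge1/n$,

$$\frac{r'_{b0}}n-2\iota\le\frac{a(\hat w_b+4\delta)}{n\ell}.$$

Using $2n\ell\iota\le\delta/4$, we obtain $\ell r'_{b0}\le a\hat w_b+\delta/2\le2r'_{b0}$. This contradicts $\ell>2$.

*Step 6: the truncation is harmless.* Since $j+m\le n-1$, the flow of $\pi'$ vanishes from link $(b,n-1)$ on. Consider any strategy in $\Pi$ played against $\pi'$. Apart from $-\Psi$, its payoff is affine, and every variable changed by truncation has a nonpositive coefficient. Truncation also does not increase $\Psi$. So it does not decrease the payoff, and $\pi$ is a best response in all of $\Pi$.

By symmetry, $(\pi',\pi)$ is a saddle point of (10). Its tolls vanish after $(b,j+m)$, and by Proposition 4.1 they give the gradient. ∎
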